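\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{extension}{Extension theorem}
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Complexity of Linearized Bregman Iterations\\ in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linearized Bregman iterations (LBreI) are applied to nonconvex problems ranging from blind deconvolution to sparse network training. We determine how long they take to reach an $\epsilon$-critical point. Under a Lipschitz-like convexity condition and local Lipschitz continuity, and with no Kurdyka--{\L}ojasiewicz assumption, the gradients along the iterates are fourth-power summable. The resulting complexity $\epsilon^{-4}$ is exact, already for the $\ell_1$ norm on $\RR^3$. With stochastic gradients the exact complexity is $\epsilon^{-8}$, and no admissible stepsize schedule improves it. These are the squares of the orders for gradient descent and stochastic gradient descent. For the $\ell_1$ and nuclear norms, the upper and lower bounds agree in every parameter, including the dimension. We also show that the Lipschitz-like convexity condition alone yields no complexity bound, and that LBreI can circle forever on a smooth coercive function satisfying the Polyak--{\L}ojasiewicz inequality.
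\end{abstract}

\section{Introduction}
Suppose that a sparse vector or a low-rank matrix is observed through a nonlinear measurement process, and let $E(x)$ be the misfit between a candidate $x\in\RR^n$ and the data. The function $E$ is usually nonconvex and has many critical points, so one prefers an algorithm that is steered towards the simple ones. How much running time does this steering cost?

The running time without steering is known. Assume that $\nabla E$ is $L$-Lipschitz, that $E(x^0)-\inf E\le\Delta$, and that gradients are observed with noise of variance $\sigma^2\ge0$. Then (stochastic) gradient descent finds a point with $\|\nabla E(x)\|\le\epsilon$ in a number of steps of order
\begin{equation}\label{N}
N(\epsilon):=\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4},
\end{equation}
see \cite{GL}, and in high dimension no first-order method does better \cite{CDHS,ACD}. We shall find the counterpart of \eqref{N} when the steering is done, following \cite{OBGXY}, by the Bregman distance of a nonsmooth convex regularizer $R$.

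\subsection{Linearized Bregman iterations}
The linearized Bregman iterations (LBreI) of \cite{YOGD} can be written as
\begin{equation}\label{LB}
y^{k+1}=y^k-\delta\nabla E(x^k),\qquad x^{k+1}=\prox_{\lambda R}(y^{k+1}).
\end{equation}
For $R=\|\cdot\|_1$, an entry of $x^k$ stays zero until its accumulated gradient passes the threshold $\lambda$. For linear least squares, the iterates started from zero converge to the solution that minimizes $\lambda R+\frac12\|\cdot\|^2$ \cite{COS}. Rates in this case are given in \cite{HMG,LY}, and other convex fidelities are treated in \cite{DDZ}.

Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES} carried the method over to nonconvex $E$. Zhang, Zhang and Yang \cite{ZZY} then replaced $\frac12\|\cdot\|^2$ by a kernel $h$, and global Lipschitz continuity of $\nabla E$ by the Lipschitz-like convexity condition of \cite{BBT}. For constant parameters, their nonconvex theorem includes the following statement.

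\begin{theorem}[\cite{ZZY}, Theorem 4.2]\label{known}
Let $h$ be strongly convex and $R\ge0$ convex, both real-valued. Let $E$ be coercive, $Lh-E$ convex, and $\nabla E,\nabla h$ Lipschitz on bounded sets, and let $\delta<1/L$. If the surrogate
$F(x,p)=E(x)+\frac{\lambda}{\delta}\big(R(x)+R^*(p)-\langle x,p\rangle\big)$
has the Kurdyka--{\L}ojasiewicz (KL) property, then the iterates have finite length and converge to a critical point of $E$.
\end{theorem}

Two problems are left open in \cite{ZZY}: the convergence rate, and randomized variants. The stochastic version of \eqref{LB} is used to train sparse neural networks \cite{BRTB}; see also \cite{FLL}. The analysis in \cite{BRTB} gives loss decay in general, and convergence under strong convexity. To our knowledge, no complexity bound for $\|\nabla E(x^k)\|$ is available for general nonconvex $E$ and nonsmooth $R$, with or without noise.

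\subsection{Beyond small increments}
The usual descent argument shows that the increments $x^{k+1}-x^k$ are square summable. Rates for nonconvex mirror descent are stated for such quantities or for Bregman gradient mappings \cite{BSTV,ZH,FH}. For LBreI they do not answer the question, since $x^k$ can stand still for many steps at a point with a large gradient \cite{OMDY}. A similar gap occurs near the boundary for entropic kernels \cite{CLS}.

Our starting point is that the subgradient $p^k=(y^k-x^k)/\lambda$ stays in a bounded set. When $x^k$ moves slowly, the velocity of $p^k$ is essentially $-\nabla E(x^k)/\lambda$. A point confined to a bounded set can keep speed $\epsilon$ only by turning around once in every period of order $1/\epsilon$. Turning the gradient requires $x^k$ to move a distance of order $\epsilon$. So $x^k$ has speed at least of order $\epsilon^2$, and $E$ decreases at a rate at least of order $\epsilon^4$. Summation by parts makes this reasoning rigorous. It is also sharp: $p^k$ can run around a circle inside one face of the dual ball while $x^k$ creeps along a ray.

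\subsection{Contribution and organization}
Let $G$ bound the subgradients of $R$. Our results are the following.
\begin{itemize}
\item In the setting of Theorem \ref{known}, but without the KL assumption, $\sum_k\|\nabla E(x^k)\|^4<\infty$ (Theorem \ref{thm-upper}).
\item If the curvature of $E$ lies between $-\ell<0$ and $L$, the worst-case number of steps of \eqref{LB} is of exact order $L\ell\lambda^2G^2\Delta/(\delta\epsilon^4)$ as $\epsilon\to0$ (Theorem \ref{thm-exact}). The Lipschitz-like convexity condition controls $L$ only, and by itself it gives no bound (Corollary \ref{cor-LC}).
\item With stochastic gradients the exact order is $N\big(\epsilon^2/(L\lambda G)\big)$, and $\nabla E(x^k)\to0$ almost surely for Robbins--Monro stepsizes (Theorems \ref{thm-stoch} and \ref{thm-stochlow}).
\item Under the Polyak--{\L}ojasiewicz inequality the exact rate of the function values is $1/k$, and the iterates need not converge (Theorem \ref{thm-PL}). Hence the KL assumption in Theorem \ref{known} cannot be moved from $F$ to $E$.
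\end{itemize}
The lower bounds need only three or four dimensions.

Section \ref{se2} collects the tools and Section \ref{se3} fixes the algorithm. Section \ref{se4} contains the analysis. Section \ref{se5} specializes it to concrete models, and Section \ref{se6} lists what remains open.

\section{Preliminaries}\label{se2}
The norm $\|\cdot\|$ is Euclidean. Planes are identified with $\CC$ when convenient. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

\subsection{Bregman distances and Lipschitz-like convexity}
For differentiable $h$, put $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. For convex $R$ and $p\in\partial R(x')$, define $D_R^p(x,x')$ in the same way with $p$ in place of the gradient. The symmetry coefficient $\alpha(h)$ is the largest $\alpha\in[0,1]$ such that $D_h(x',x)\ge\alpha D_h(x,x')$ for all $x,x'$. The pair $(E,h)$ satisfies the Lipschitz-like convexity condition (\textbf{LC}) with constant $L$ if $Lh-E$ is convex \cite{BBT}. In that case
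\begin{equation}\label{desc}
E(x')\le E(x)+\langle\nabla E(x),x'-x\rangle+LD_h(x',x).
\end{equation}

\subsection{Functions of bounded curvature}
\begin{definition}
Given $x^0$, $L>0$, $\ell\ge0$ and $\Delta>0$, the class $\cF(L,\ell,\Delta)$ consists of the differentiable functions $E$ such that $\frac L2\|\cdot\|^2-E$ and $E+\frac\ell2\|\cdot\|^2$ are convex and $E(x^0)-\inf E\le\Delta$.
\end{definition}

For such $E$ the gradient is $\max\{L,\ell\}$-Lipschitz, and \eqref{desc} gives
\begin{equation}\label{gradgap}
\|\nabla E(x)\|^2\le2L\,(E(x)-\inf E).
\end{equation}
If $\psi$ is either of the two convex functions in the definition, then $\nabla\psi$ is $(L+\ell)$-Lipschitz, so
\begin{equation}\label{coco}
\|\nabla\psi(x)-\nabla\psi(x')\|^2\le2(L+\ell)D_\psi(x,x').
\end{equation}

To build hard functions, we prescribe values and gradients along a trajectory and then extend them, as is done in \cite{THG,DS}. The next lemma is a form of the extension theorem of \cite{ALM}; see the Appendix.

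\begin{lemma}\label{lem-ext}
Let $x^0\in S\subset\RR^n$, $\phi:S\to\RR$ and $g:S\to\RR^n$. Suppose that, for all $x,x'\in S$ and $d=x'-x$,
\begin{gather}
\phi(x')-\phi(x)-\langle g(x),d\rangle+\frac\ell2\|d\|^2\ge\frac{\|g(x')-g(x)+\ell d\|^2}{2(L+\ell)},\label{jet1}\\
\phi(x^0)-\phi(x)+\frac{\|g(x)\|^2}{2L}\le\Delta.\label{jet2}
\end{gather}
Then some $E\in\cF(L,\ell,\Delta)$ has $E=\phi$ and $\nabla E=g$ on $S$.
\end{lemma}

\section{The algorithmic framework}\label{se3}
Start from $x^0$ and $p^0\in\partial R(x^0)$, and write $g^k=\nabla E(x^k)$. Given stepsizes $\delta_k>0$, thresholds $\lambda_k>0$ and gradient errors $\xi^k$, we iterate
\begin{subequations}\label{alg}
\begin{align}
&x^{k+1}=\arg\min_x\big\{\delta_k\langle g^k+\xi^k,x\rangle+D_h(x,x^k)+\lambda_kD_R^{p^k}(x,x^k)\big\},\\
&\nabla h(x^{k+1})-\nabla h(x^k)+\lambda_k(p^{k+1}-p^k)=-\delta_k(g^k+\xi^k).\label{rel}
\end{align}
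\end{subequations}
The second line defines $p^{k+1}$, which lies in $\partial R(x^{k+1})$ by optimality. Throughout,
$$d^k=x^{k+1}-x^k,\qquad t_k=\sum_{j<k}\delta_j,\qquad\bar\delta=\sup_k\delta_k,\qquad\lambda=\lambda_0 .$$
Three comments relate \eqref{alg} to earlier methods.
\begin{itemize}
\item With $\xi^k=0$ it is the framework of \cite{ZZY} with $\beta=0$ and $\mu^k=\lambda_k/\delta_k$. With $R=0$ as well, it is the NoLips method of \cite{BBT} applied to $E$.
\item By the \emph{Euclidean case} we mean $h=\frac12\|\cdot\|^2$, $\lambda_k\equiv\lambda$ and $\bar\delta\le1/L$. With $y^k=x^k+\lambda p^k$ and the convex function $\Phi=(h+\lambda R)^*$, the iteration is then
\begin{equation}\label{euc}
y^{k+1}=y^k-\delta_k(g^k+\xi^k),\qquad x^k=\prox_{\lambda R}(y^k)=\nabla\Phi(y^k).
\end{equation}
For random $\xi^k$ this is the method of \cite{BRTB}.
\item The threshold determines which solution is selected. We therefore regard it as part of the problem and keep it fixed when the stepsizes are tuned.
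\end{itemize}

\section{Complexity analysis}\label{se4}
Gradients are exact, that is $\xi^k=0$, except in Lemma \ref{lem-key} and Section \ref{se43}.

\subsection{Assumptions and the key lemma}
The general upper bound uses the following setting.

\begin{assumption}\label{ass1}
\begin{itemize}
\item[(i)] The functions $h,R,E$ are real-valued, $R$ is convex, $h$ is differentiable and $1$-strongly convex, and $E$ is differentiable. Moreover (\textbf{LC}) holds with constant $L$, and $E(x^0)-\inf E\le\Delta$.
\item[(ii)] The thresholds $\lambda_k$ are nonincreasing, and $\theta:=1-L\bar\delta/(1+\alpha(h))>0$.
\item[(iii)] On the level set $\{E\le E(x^0)\}$, the map $\nabla E$ is $M$-Lipschitz and bounded by $B$, the map $\nabla h$ is $H$-Lipschitz, and all subgradients of $R$ have norm at most $G$.
\end{itemize}
\end{assumption}

Item (ii) covers the parameters allowed in \cite{ZZY}. Item (iii) holds when the level set is bounded and the two gradients are locally Lipschitz. In the Euclidean case, with $R$ $G$-Lipschitz and $E\in\cF(L,\ell,\Delta)$, the assumption holds with
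\begin{equation}\label{eucconst}
M=\max\{L,\ell\},\qquad H=1,\qquad B=\sqrt{2L\Delta},\qquad\theta=1-L\bar\delta/2 .
\end{equation}

The lower bounds need a disk of subgradients that persists along a ray.

\begin{assumption}\label{ass2}
There are orthonormal vectors $e_1,e_2,e_3$ and numbers $\varrho'>\varrho>0$ such that, identifying $\mathrm{span}\{e_1,e_2\}$ with $\CC$,
$$p^0+\zeta\in\partial R(x^0+ue_3)\qquad\text{for all }u\ge0\text{ and all }\zeta\in\CC\text{ with }|\zeta+\varrho|\le\varrho' .$$
We say that the assumption holds \emph{with two directions} if there is a fourth orthonormal vector $e_4$ such that the same inclusion holds at $x^0+ue_3+we_4$ for all $u,w\ge0$.
\end{assumption}

For the $\ell_1$ norm it suffices that $x^0\ne0$ has two zero entries and $p^0=\sign(x^0)$. A second nonzero entry gives two directions. More examples are given in Section \ref{se5}.

\begin{lemma}[Summation by parts]\label{lem-key}
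Let \eqref{rel} hold with $\lambda_k$ nonincreasing and $\|p^k\|\le G$. Suppose that $\nabla E$ is $M$-Lipschitz and $\nabla h$ is $H$-Lipschitz on the set of iterates.
\begin{itemize}
\item[(a)] For indices $a<b$ and any vectors $z^k$ of norm at most $Z$,
\begin{equation}\label{key}
\sum_{k=a}^{b-1}\delta_k\langle g^k+\xi^k,z^k\rangle\le H\sum_{k=a}^{b-1}\|d^k\|\|z^k\|+\lambda G\Big(2Z+\sum_{k=a}^{b-2}\|z^{k+1}-z^k\|\Big).
\end{equation}
\item[(b)] If $\bar\delta<\infty$, $t_k\to\infty$, $\sum_k\|d^k\|^2/\delta_k<\infty$ and $\sum_k\delta_k\|\xi^k\|^2<\infty$, then $g^k\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Multiply \eqref{rel} by $-z^k$ and sum. The terms with $\nabla h$ give the first sum on the right of \eqref{key}. The remaining terms equal
$$\lambda_a\langle p^a,z^a\rangle-\lambda_{b-1}\langle p^b,z^{b-1}\rangle+\sum_{k=a+1}^{b-1}\langle p^k,\lambda_kz^k-\lambda_{k-1}z^{k-1}\rangle .$$
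Since $\|\lambda_kz^k-\lambda_{k-1}z^{k-1}\|\le\lambda\|z^k-z^{k-1}\|+(\lambda_{k-1}-\lambda_k)Z$, part (a) follows.

For (b), fix $T>0$. Given $a$, choose $b$ with $T\le\tau:=t_b-t_a\le T+\bar\delta$. Let every $z^k$ be the same unit vector $z$, with $\langle g^a,z\rangle=\|g^a\|$. Then \eqref{key} and the Lipschitz continuity of $\nabla E$ give
$$\tau\|g^a\|\le2\lambda G+(H+M\tau)\sum_{k=a}^{b-1}\|d^k\|+\sum_{k=a}^{b-1}\delta_k\|\xi^k\| .$$
By the Cauchy--Schwarz inequality both sums tend to zero as $a\to\infty$. Hence $\limsup\|g^a\|\le2\lambda G/T$, and $T$ is arbitrary.
\end{proof}

\subsection{Complexity with exact gradients}
The second estimate below is a discrete relative of the interpolation inequality $\|f'\|_4^2\le3\|f\|_\infty\|f''\|_2$ of Gagliardo--Nirenberg type \cite{Nir}, and we use the same multiplier as in its classical proof.

\begin{theorem}\label{thm-upper}
Under Assumption \ref{ass1}, for every $K\ge1$,
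\begin{equation}\label{rms}
\Big(\frac1{t_K}\sum_{k<K}\delta_k\|g^k\|^2\Big)^{1/2}\le\Big(\frac{M^2\lambda^2G^2\Delta}{\theta\,t_K}\Big)^{1/4}+\frac{H\sqrt{\Delta/\theta}+\sqrt{2\lambda GB}}{\sqrt{t_K}} .
\end{equation}
Moreover, with $A=HB+3(1+M\bar\delta)^2M\lambda G$,
\begin{equation}\label{four}
\sum_{k=0}^\infty\delta_k\|g^k\|^4\le\frac{A^2\Delta}{\theta}+4\lambda GB^3 .
\end{equation}
If $t_k\to\infty$, then $\nabla E(x^k)\to0$.
\end{theorem}

\begin{proof}
Let $s_k=D_h(x^{k+1},x^k)+D_h(x^k,x^{k+1})$. Multiplying \eqref{rel} by $d^k$ and using the monotonicity of $\partial R$, we get $-\delta_k\langle g^k,d^k\rangle\ge s_k\ge\|d^k\|^2$. In particular $\|d^k\|\le\delta_k\|g^k\|$. By \eqref{desc},
$$E(x^k)-E(x^{k+1})\ge\frac{s_k}{\delta_k}-\frac{Ls_k}{1+\alpha(h)}\ge\theta\frac{\|d^k\|^2}{\delta_k}.$$
So the iterates stay in the level set and $\sum_k\|d^k\|^2/\delta_k\le\cD:=\Delta/\theta$. Lemma \ref{lem-key}(b) gives the last assertion.

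Put $S_q=\sum_{k<K}\delta_k\|g^k\|^q$. Taking $z^k=g^k$ in \eqref{key} yields
\begin{equation}\label{length}
S_2\le H\sqrt{\cD S_2}+2\lambda GB+M\lambda G\sum_{k<K}\|d^k\| .
\end{equation}
The last sum is at most $\sqrt{t_K\cD}$. Solving this quadratic inequality for $\sqrt{S_2}$ gives \eqref{rms}.

Now take $z^k=\|g^k\|^2g^k$. Since $\|g^{k+1}\|\le(1+M\bar\delta)\|g^k\|$, we have
$$\|z^{k+1}-z^k\|\le3(1+M\bar\delta)^2M\|g^k\|^2\|d^k\|.$$
Therefore \eqref{key} gives
$$S_4\le A\sum_{k<K}\|g^k\|^2\|d^k\|+2\lambda GB^3\le A\sqrt{\cD S_4}+2\lambda GB^3\le\tfrac12S_4+\tfrac12A^2\cD+2\lambda GB^3,$$
and \eqref{four} follows as $K\to\infty$.
\end{proof}

For the rest of Section \ref{se4} we work in the Euclidean case. The next lemma separates the roles of the two curvature bounds.

\begin{lemma}[Window estimate]\label{lem-window}
Let $R$ be $G$-Lipschitz and $E\in\cF(L,\ell,\Delta)$. For $a<b$, put $\tau=t_b-t_a$ and $\cD=E(x^a)-E(x^b)$. Then
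$$\min\{\|g^a\|,\|g^b\|\}\le\frac{2\lambda G}\tau+C\sqrt{\frac{(1+L\tau)(1+\ell\tau)\cD}{\tau}} .$$
\end{lemma}

\begin{proof}
Sums run over $a\le k<b$, and averages are taken with weights $\delta_k/\tau$. From \eqref{desc}, \eqref{euc} and $L\delta_k\le1$,
\begin{equation}\label{eucdesc}
\|d^k\|^2\le\langle y^{k+1}-y^k,d^k\rangle\le2\delta_k\big(E(x^k)-E(x^{k+1})\big).
\end{equation}
Hence any two of $x^a,\dots,x^b$ are within distance $\sqrt{2\tau\cD}$. The average gradient $\bar g=(y^a-y^b)/\tau$ thus satisfies $\|\bar g\|\le(2\lambda G+\sqrt{2\tau\cD})/\tau$. It remains to compare $\bar g$ with $g^a$ or $g^b$.

Since $x^k=\nabla\Phi(y^k)$ and $\Phi$ is convex,
\begin{align*}
\sum\langle y^{k+1}-y^k,x^{k+1}\rangle&\ge\Phi(y^b)-\Phi(y^a)\ge\langle y^b-y^a,x^a\rangle,\\
\sum\langle y^{k+1}-y^k,x^{k}\rangle&\le\Phi(y^b)-\Phi(y^a)\le\langle y^b-y^a,x^b\rangle .
\end{align*}
Together with \eqref{eucdesc} and $\delta_k\le\tau$, these inequalities give
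\begin{equation}\label{signs}
\sum\delta_k\langle g^k,x^k-x^a\rangle\le2\tau\cD,\qquad\sum\delta_k\langle g^k,x^b-x^k\rangle\le0 .
\end{equation}

If $\ell\le L$, let $\psi=E+\frac\ell2\|\cdot\|^2$. By \eqref{signs}, the average of
$$D_\psi(x^a,x^k)=E(x^a)-E(x^k)+\langle g^k,x^k-x^a\rangle+\tfrac\ell2\|x^k-x^a\|^2$$
is at most $(3+\ell\tau)\cD$. So \eqref{coco} gives $\|g^a-\bar g\|\le\sqrt{4L(3+\ell\tau)\cD}+\ell\sqrt{2\tau\cD}$.

If $\ell>L$, let $\psi=\frac L2\|\cdot\|^2-E$. The average of
$$D_\psi(x^b,x^k)=E(x^k)-E(x^b)+\langle g^k,x^b-x^k\rangle+\tfrac L2\|x^b-x^k\|^2$$
is at most $(1+L\tau)\cD$. So $\|g^b-\bar g\|\le\sqrt{4\ell(1+L\tau)\cD}+L\sqrt{2\tau\cD}$. In both cases the claim follows from $\min\{L,\ell\}^2\le L\ell$.
\end{proof}

For the lower bounds we need a velocity that rotates slowly and keeps the subgradient near a circle, however irregular the stepsizes are.

\begin{lemma}[Rotation]\label{lem-rot}
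Let $r,\nu>0$ with $\kappa:=\nu/L\le1$. There are $v_k\in\CC$, each depending only on the earlier stepsizes $\delta_0,\dots,\delta_{k-1}$, such that for all $j,k$
$$\Big|r+\sum_{l<k}\delta_lv_l\Big|\le\Big(1+\frac\kappa2\Big)r,\qquad\big||v_k|-r\nu\big|\le\frac\kappa2r\nu,\qquad|v_j-v_k|\le(1+\kappa)r\nu^2|t_j-t_k| .$$
\end{lemma}

\begin{proof}
Define recursively $c_k=r+\sum_{l<k}\delta_lv_l-re^{\ii\nu t_k}$ and $v_k=\ii r\nu e^{\ii\nu t_k}-\nu c_k$. Then $c_0=0$ and
$$c_{k+1}=(1-\nu\delta_k)c_k+re^{\ii\nu t_k}\big(1+\ii\nu\delta_k-e^{\ii\nu\delta_k}\big).$$
The last term has modulus at most $\nu\delta_k\cdot r\kappa/2$. By induction $|c_k|\le r\kappa/2$, and then $|c_{k+1}-c_k|\le\nu\delta_kr\kappa$. The three bounds follow.
\end{proof}

\begin{lemma}[Hard instance]\label{lem-hard}
Let Assumption \ref{ass2} hold and let $\ell>0$. Put $r=\lambda\varrho$, take $\nu>0$ with $\kappa=\nu/L\le\min\{1,\varrho'/\varrho-1\}$, and put $\eta=(1+\kappa)r\nu^2/\sqrt{L\ell}$. If $T\ge0$ and
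\begin{equation}\label{budget}
\eta^2T+\frac{\eta^2+4r^2\nu^2}{2L}\le\Delta,
\end{equation}
then for some $E\in\cF(L,\ell,\Delta)$ we have $\|g^k\|>(1-\kappa/2)r\nu$ whenever $t_k\le T$.
\end{lemma}

\begin{proof}
For the indices with $t_k\le T$, define
$$\hat x^k=x^0+\eta t_ke_3,\qquad\phi(\hat x^k)=-\eta^2t_k,\qquad g(\hat x^k)=-\eta e_3-v_k .$$
For any two of these points, the first three terms of \eqref{jet1} cancel and the difference of the gradients is orthogonal to $d$. So \eqref{jet1} reduces to $|v_j-v_k|^2\le L\ell\,\eta^2|t_j-t_k|^2$, which holds by Lemma \ref{lem-rot}. Condition \eqref{jet2} follows from \eqref{budget}. Let $E$ be the function given by Lemma \ref{lem-ext}.

Put $\hat p^k=p^0+\lambda^{-1}\sum_{l<k}\delta_lv_l$. Lemma \ref{lem-rot} and Assumption \ref{ass2} give $\hat p^k\in\partial R(\hat x^k)$. Hence $\hat y^k=\hat x^k+\lambda\hat p^k$ satisfies $\prox_{\lambda R}(\hat y^k)=\hat x^k$. It also satisfies $\hat y^{k+1}=\hat y^k-\delta_k\nabla E(\hat x^k)$. By induction $x^k=\hat x^k$ whenever $t_k\le T$, and then $\|g^k\|>|v_k|\ge(1-\kappa/2)r\nu$.
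\end{proof}

Let $T_\epsilon$ be the supremum over $E\in\cF(L,\ell,\Delta)$ of the time $t_k$ at the first index with $\|g^k\|\le\epsilon$. For a constant stepsize $\delta$, the worst-case number of iterations is $T_\epsilon/\delta$. We can now state the first main theorem.

\begin{theorem}\label{thm-exact}
In the Euclidean case, let $R$ be $G$-Lipschitz and let $t_k\to\infty$.
\begin{itemize}
\item[(a)] For $0<\epsilon\le L\lambda G$,
$$T_\epsilon\le C\Big(\frac{L\ell\lambda^2G^2\Delta}{\epsilon^4}+\frac{L\lambda G\Delta}{\epsilon^3}\Big).$$
\item[(b)] Under Assumption \ref{ass2}, $\ \liminf_{\epsilon\to0}\epsilon^4T_\epsilon\ge L\ell\lambda^2\varrho^2\Delta$.
\item[(c)] If $\ell=L$, then $\ \limsup_{\epsilon\to0}\epsilon^4T_\epsilon\le L^2\lambda^2G^2\Delta/(1-L\bar\delta/2)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $K\ge1$ and $\|g^k\|>\epsilon$ for all $k<K$. Put $\tau_0=4\lambda G/\epsilon\ge4/L$. Starting from $0$, cut off consecutive windows $[a,b]$ with $b<K$, each time ending at the first $b$ with $t_b-t_a\ge\tau_0$. Every window lasts at most $2\tau_0$. If there are $m$ windows, then $t_K\le2\tau_0(m+1)$.

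By Lemma \ref{lem-window}, $E$ decreases by at least $c\epsilon^2/(L(1+\ell\tau_0))$ on each window. Also $1\le2L\Delta/\epsilon^2$ by \eqref{gradgap}. Hence $m+1\le CL\Delta(1+\ell\tau_0)/\epsilon^2$, which proves (a).

(b) We may assume $\ell>0$. For small $\epsilon$, choose $\nu\sim\epsilon/r$ with $(1-\kappa/2)r\nu=\epsilon$ in Lemma \ref{lem-hard}. Then $\eta\sim\epsilon^2/(r\sqrt{L\ell})$, and \eqref{budget} allows $T\sim\Delta/\eta^2\sim L\ell r^2\Delta/\epsilon^4$.

(c) This follows from \eqref{rms} and \eqref{eucconst}.
\end{proof}

Even the constant in (c) is nearly exact. For $R(x)=G\sqrt{x_1^2+x_2^2}$ on $\RR^3$, with $x^0=0$ and $p^0=(\varrho,0,0)$, Assumption \ref{ass2} holds for every $\varrho<G$. So (b) and (c) differ only by the factor $1-L\bar\delta/2$, which lies in $[\frac12,1)$ and tends to one for small stepsizes.

In the hard instance the iterate moves at every step. The delay is therefore different from the exact stagnation that can be skipped by the kicking device of \cite{OMDY}. Since $v_k$ depends only on earlier stepsizes, the construction also applies to any deterministic rule that picks $\delta_k\le1/L$ from the values and gradients at $x^0,\dots,x^k$.

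For $R=0$ and $\delta=1/L$, condition (\textbf{LC}) alone gives $\min_{k<K}\|g^k\|^2\le2L\Delta/K$. No such bound survives the addition of the regularizer.

\begin{corollary}\label{cor-LC}
Under Assumption \ref{ass2} there is $\epsilon_0>0$, depending only on $L,\Delta,\lambda,\varrho,\varrho'$, with the following property. For every $K$ there is a function $E$ satisfying (\textbf{LC}) with constant $L$ and $E(x^0)-\inf E\le\Delta$, for which $\|g^k\|>\epsilon_0$ for all $k\le K$.
\end{corollary}

\begin{proof}
In Lemma \ref{lem-hard}, fix an admissible $\nu$ with $4r^2\nu^2\le L\Delta$ and take $T=t_K$. As $\ell\to\infty$ we have $\eta\to0$, so \eqref{budget} holds for large $\ell$. Take $\epsilon_0=r\nu/2$.
\end{proof}

\subsection{Complexity with stochastic gradients}\label{se43}
\begin{assumption}\label{ass3}
We are in the Euclidean case with deterministic stepsizes, $R$ is $G$-Lipschitz, and $E\in\cF(L,L,\Delta)$. Conditionally on $\xi^0,\dots,\xi^{k-1}$, the error $\xi^k$ has mean zero and second moment at most $\sigma^2$.
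\end{assumption}

The map $\prox_{\lambda R}$ is not smooth, so centered noise in $y^k$ produces a bias in $x^k$. We avoid estimating this bias by passing to virtual iterates, in the spirit of perturbed iterate analysis \cite{MPP}.

\begin{theorem}\label{thm-stoch}
Let Assumption \ref{ass3} hold.
\begin{itemize}
\item[(a)] If $Lt_K\ge1$, then
$$\frac1{t_K}\sum_{k<K}\delta_k\EE\|g^k\|^2\le19\,\cE+20L\lambda G\sqrt{\cE},\qquad\text{where }\ \cE=\frac{\Delta+4L\sigma^2\sum_{k<K}\delta_k^2}{t_K}.$$
\item[(b)] Let $\epsilon\le\min\{L\lambda G,\sqrt{L\Delta}\}$ and $K\ge CN\big(\epsilon^2/(L\lambda G)\big)$. Then the constant stepsize $\delta=\min\{1/L,\sqrt{\Delta/(L\sigma^2K)}\}$ gives $\frac1K\sum_{k<K}\EE\|g^k\|^2\le\epsilon^2$.
\item[(c)] If $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$, then $\nabla E(x^k)\to0$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Define $m^0=0$ and $m^{k+1}=(1-L\delta_k)m^k+\delta_k\xi^k$. Writing $\EE_k$ for expectation given the past,
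\begin{equation}\label{filter}
\EE_k\|m^{k+1}\|^2\le(1-L\delta_k)\|m^k\|^2+\delta_k^2\sigma^2,\qquad\text{so}\qquad L\sum_{k<K}\delta_k\EE\|m^k\|^2\le\sigma^2\sum_{k<K}\delta_k^2 .
\end{equation}
Let $\tilde y^k=y^k+m^k$, $\tilde x^k=\prox_{\lambda R}(\tilde y^k)$ and $\tilde g^k=\nabla E(\tilde x^k)$. The proximal map is nonexpansive, so $\|g^k-\tilde g^k\|\le L\|m^k\|$. The noise cancels in the update of $\tilde y^k$:
$$\tilde y^{k+1}=\tilde y^k-\delta_k(\tilde g^k+\tilde\xi^k),\qquad\tilde\xi^k=g^k-\tilde g^k+Lm^k,\qquad\|\tilde\xi^k\|\le2L\|m^k\| .$$
Thus $\{\tilde x^k\}$ is a run of \eqref{euc} from $x^0$ with errors $\tilde\xi^k$.

(a) Put $\cD=\Delta+4L^2\sum_{k<K}\delta_k\|m^k\|^2$. Then $\EE\cD\le t_K\cE$ by \eqref{filter}. The increments $\tilde d^k=\tilde x^{k+1}-\tilde x^k$ satisfy $\delta_k\langle\tilde g^k+\tilde\xi^k,\tilde d^k\rangle\le-\|\tilde d^k\|^2$. So \eqref{desc} and Young's inequality give
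$$E(\tilde x^{k+1})\le E(\tilde x^k)-\frac{\|\tilde d^k\|^2}{4\delta_k}+\delta_k\|\tilde\xi^k\|^2 .$$
Summing, and using \eqref{gradgap}, we obtain
\begin{equation}\label{virt}
\sum_{k<K}\frac{\|\tilde d^k\|^2}{\delta_k}\le4\cD,\qquad\max_{k\le K}\|\tilde g^k\|^2\le2L\cD .
\end{equation}
Apply \eqref{key} to the virtual run with $z^k=\tilde g^k$. For $\tilde S=\sum_{k<K}\delta_k\|\tilde g^k\|^2$, this gives
$$\tilde S\le3\sqrt{\cD\tilde S}+\lambda G\big(2\sqrt{2L\cD}+2L\sqrt{t_K\cD}\big)\le3\sqrt{\cD\tilde S}+5L\lambda G\sqrt{t_K\cD}.$$
Hence $\tilde S\le9\cD+10L\lambda G\sqrt{t_K\cD}$. Finally $\sum_{k<K}\delta_k\|g^k\|^2\le2\tilde S+\cD/2$. Taking expectations and using Jensen's inequality proves (a).

(b) Put $\hat\epsilon=\epsilon^2/(L\lambda G)\le\epsilon$. We have $K\ge L\Delta\sigma^2/\hat\epsilon^4\ge\sigma^2/(L\Delta)$, so $Lt_K\ge1$. Moreover $\cE\le L\Delta/K+5\sigma\sqrt{L\Delta/K}$, which is at most $(\hat\epsilon/40)^2$ if $C$ is large. Now use (a).

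(c) By \eqref{filter} and the Robbins--Siegmund theorem \cite{RS}, almost surely $\|m^k\|$ converges and $\sum_k\delta_k\|m^k\|^2<\infty$. Hence $m^k\to0$. By \eqref{virt}, Lemma \ref{lem-key}(b) applies to the virtual run. So $\tilde g^k\to0$, and therefore $g^k\to0$.
\end{proof}

The quantity $\cE$ is, up to constants, the classical bound for stochastic gradient descent \cite{GL}. Our second main theorem shows that its square root in (a) cannot be avoided. We let the noise push one coordinate up a staircase, which restores the energy spent on rotating the gradient. The use of noise to raise the objective is due to Drori and Shamir \cite{DS}, who use a new coordinate at each step. Here a single coordinate suffices, because it works as a ratchet in the sense of \cite{Rei}.

\begin{theorem}\label{thm-stochlow}
Let Assumption \ref{ass2} hold with two directions. There is $\epsilon_0>0$, depending only on $L,\Delta,\lambda,\varrho,\varrho'$, with the following property. Let $0<\epsilon\le\epsilon_0$, put $\hat\epsilon=\epsilon^2/(L\lambda\varrho)$, and take any $\sigma>0$ and any stepsizes $\delta_k\le1/L$. Then there are $E\in\cF(L,L,\Delta)$ and independent centered errors with $\EE\|\xi^k\|^2\le\sigma^2$ such that, with probability at least $1-\exp(-cL\Delta/\hat\epsilon^2)$,
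$$\|\nabla E(x^k)\|>\epsilon\qquad\text{for all }k\le cN(\hat\epsilon).$$
If the stepsize is a constant $\delta\ge C\hat\epsilon^2/(L\sigma^2)$, then the errors are identically distributed and the inequality holds for all $k\ge0$.
\end{theorem}

\begin{proof}
We first define the function, then the noise, and then follow the trajectory.

\emph{The function.} Put $r=\lambda\varrho$, $\nu=2\epsilon/r$ and $\eta=64\hat\epsilon$. For small $\epsilon_0$ we have $\nu/L\le\min\{1,\varrho'/\varrho-1\}$. The vectors of Lemma \ref{lem-rot} then satisfy
$$\epsilon\le|v_k|\le3\epsilon,\qquad|v_j-v_k|\le\tfrac L8\,\eta|t_j-t_k| .$$
Define
$$W(w)=2\eta w-4\eta s\sin(w/s),\qquad s=\frac{32\eta}L,\qquad P=2\pi s,\qquad J=2\eta P=\frac{128\pi\eta^2}L .$$
Then $|W'|\le6\eta$, $|W''|\le L/8$ and $W(w+P)=W(w)+J$. On the interval $I=[0,\pi s/3]$ the derivative $W'$ increases from $-2\eta$ to $0$, and $W\ge-J$.

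At the points $x=x^0+\eta t_ke_3+we_4$, with $k\ge0$ and $w\ge0$, set
$$\phi(x)=-\eta^2t_k+W(w),\qquad g(x)=-\eta e_3+W'(w)e_4-v_k .$$
Let $S$ consist of those points where $\phi\ge-3\Delta/4$. For two points of $S$ the gradients differ by at most $\frac L8\|d\|$, and the first three terms of \eqref{jet1} sum to at least $-\frac L{16}\|d\|^2$. Since $\frac12-\frac1{16}\ge\frac14(\frac98)^2$, condition \eqref{jet1} holds with $\ell=L$. For small $\epsilon_0$ we have $J\le\Delta/4$ and $\|g\|^2\le37\eta^2+9\epsilon^2\le L\Delta/2$, so \eqref{jet2} holds too. Let $E$ be the extension given by Lemma \ref{lem-ext}. On $S$ we have $\|\nabla E\|>\epsilon$.

\emph{The noise.} Call step $k$ \emph{long} if $\delta_k\ge J/\sigma^2$, and \emph{short} otherwise. Put $q_k=2\eta\delta_k/P=L\delta_k/(32\pi)$ for long steps and $q_k=0$ for short steps. Let $B_k$ be independent Bernoulli variables with means $q_k$, and set
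$$\xi^k=-\frac P{\delta_k}(B_k-q_k)e_4 .$$
This error vanishes for short steps. For long steps its variance is at most $P^2q_k/\delta_k^2=J/\delta_k\le\sigma^2$.

\emph{The trajectory.} Define $w_0=0$ and $w_{k+1}=w_k-\delta_kW'(w_k)+P(B_k-q_k)$. Because $W'$ has period $P$,
$$w_k=P\sum_{j<k}B_j+\tilde w_k,\qquad\text{where }\ \tilde w_0=0,\quad\tilde w_{k+1}=\tilde w_k-\delta_kW'(\tilde w_k)-Pq_k .$$
The map $w\mapsto w-\delta_kW'(w)$ is increasing and sends $I$ onto $[2\eta\delta_k,\pi s/3]$. As $Pq_k\in\{0,2\eta\delta_k\}$, all $\tilde w_k$ lie in $I$. In particular $w_k\ge0$.

Put $\hat x^k=x^0+\eta t_ke_3+w_ke_4$. As in Lemma \ref{lem-hard}, the vector $p^0+\lambda^{-1}\sum_{j<k}\delta_jv_j$ belongs to $\partial R(\hat x^k)$. It follows by induction that $x^k=\hat x^k$ as long as these points remain in $S$.

Let $\tau_k$ be the sum of the short stepsizes before step $k$. For long steps $\eta^2\delta_j=Jq_j/4$, so
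$$\phi(\hat x^k)\ge-J-\eta^2\tau_k-JQ_k,\qquad Q_k:=\sum_{j<k}\Big(\frac{q_j}4-B_j\Big).$$
The sequence $e^{Q_k}$ is a supermartingale, since $e^{q/4}\big(1-q(1-e^{-1})\big)\le1$ for $q\in[0,1]$. By the maximal inequality, with probability at least $1-e^{-\Delta/(4J)}$ we have $JQ_k\le\Delta/4$ for all $k$. This is the stated probability. On this event $\hat x^k\in S$ as long as $\eta^2\tau_k\le\Delta/4$. Since $\tau_k\le k\min\{1/L,J/\sigma^2\}$, that is so for all
$$k\le\frac\Delta{4\eta^2}\max\Big\{L,\frac{\sigma^2}J\Big\},$$
and the right side is at least $cN(\hat\epsilon)$. If the stepsize is constant and long, then $\tau_k=0$ for every $k$.
\end{proof}

The last assertion and Theorem \ref{thm-stoch}(a) also determine the noise floor. With a small constant stepsize $\delta$, the worst-case gradient norm levels off at order $\delta^{1/4}$, compared with $\delta^{1/2}$ for stochastic gradient descent.

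\subsection{Functions with the Polyak--{\L}ojasiewicz property}
A function satisfies the Polyak--{\L}ojasiewicz (P{\L}) inequality if $\|\nabla E\|^2\ge\mu(E-\inf E)$ everywhere, for some $\mu>0$. This is a global KL inequality with exponent $1/2$. For functions with Lipschitz gradient it makes gradient descent converge linearly to a minimizer \cite{Pol}. To show that LBreI behaves differently, we wind the ray of Lemma \ref{lem-hard} into a spiral. Spirals are a classical source of nonconvergent gradient flows \cite{AMA}, but those examples necessarily violate the KL inequality.

\begin{theorem}\label{thm-PL}
Consider the Euclidean case with a constant stepsize $\delta$.
\begin{itemize}
\item[(a)] If $R$ is Lipschitz and $E\in\cF(L,L,\Delta)$ satisfies the P{\L} inequality, then $E(x^k)-\inf E=O(1/k)$.
\item[(b)] Let $R=\|\cdot\|_1$ on $\RR^4$. For every $\lambda>0$ there is $L\ge1$ with the following property. For every $\delta\le1/L$ there are a coercive function $E$ with $L$-Lipschitz gradient, $\min E=0$ and $\|\nabla E\|^2\ge E/2$, and a point $x^0$, such that the run with $p^0=\sign(x^0)$ satisfies $kE(x^k)\to1/(4\delta)$ and has a whole circle as its set of limit points.
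\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Delta_k=E(x^k)-\inf E$, a nonincreasing sequence. Apply \eqref{four} to the run that starts at step $k$, with $B=\sqrt{2L\Delta_k}$. With the P{\L} inequality this gives $\sum_{j\ge k}\Delta_j^2\le C_1\Delta_k$, where $C_1$ does not depend on $k$. So for each $r>0$, at most $4C_1/r$ indices satisfy $r/2<\Delta_j\le r$. If $\Delta_K>0$, summing over $r=2^l\Delta_K$ with $l\ge0$ gives $K\le8C_1/\Delta_K$.

(b) We first solve the continuous-time problem and then correct for the discretization. Constants in this part may depend on $\lambda$, but not on $\delta\le1$ or on the large number $s_0$ chosen below.

\emph{A function adapted to a spiral.} Write $x=(u,z)\in\CC\times\CC$, and let $u_c=2+2\ii$. Let $\gamma(s)$, $s\ge0$, be the arclength parametrization of the spiral $u_c+(1-1/\varphi)e^{\ii\varphi}$, $\varphi\ge2$. Its derivatives of each order are bounded. Near $\gamma(s)$, successive turns are at distance of order $s^{-2}$. So for large $s_0$ the formula $u=\gamma(s)+\ii w\gamma'(s)$ defines smooth coordinates on the tube
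$$s>s_0-2,\qquad|w|<5e^{-s}.$$
The tube lies in the disk $|u-u_c|<1$. On it, the first and second derivatives of $s$ and $w$ with respect to $u$ are bounded, and $\nabla s=\gamma'(s)$ where $w=0$.

Choose a smooth even function $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-4,4]$, and has $|\chi'|\le\frac12$. Choose a smooth $\chi_0:\RR\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[-\frac12,\infty)$. Put $\Theta(s)=2e^s/\lambda$, and define
\begin{align*}
\Psi(u,z)&=\chi_0(s-s_0)\,\chi(e^sw)\,\chi(e^s|z|)\,e^{-s}e^{\ii\Theta(s)},\\
E_1(u,z)&=\tfrac12|z-\Psi(u,z)|^2+\tfrac12(|u-u_c|-1)_+^2,
\end{align*}
with $\Psi=0$ when $u$ is outside the tube. The function $E_1$ is coercive and has minimum value zero.

The derivative of $\Psi$ in $z$ has norm at most $\frac12$. Hence $\|\nabla E_1\|^2\ge\frac14|z-\Psi|^2=E_1/2$ for $|u-u_c|<1$. Elsewhere $\|\nabla E_1\|^2=2E_1$.

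We next check smoothness. On the support of $\Psi$ we have $|z|\le4e^{-s}$, and the derivatives of $\Psi$ of order $j\le2$ are $O(e^{(j-1)s})$. So the derivatives of order $j\le2$ of $\frac12|\Psi|^2-\langle z,\Psi\rangle$ are $O(e^{(j-2)s})$. This function is therefore smooth, with bounded Hessian, outside the circle
$$\Omega=\{(u,0):|u-u_c|=1\},$$
and it tends to zero at $\Omega$ together with its gradient. Every segment in $\RR^4$ is a limit of segments that miss $\Omega$, so the second-order Taylor bound extends to all pairs of points. Thus $\nabla E_1$ is Lipschitz, with a constant $L_1$ that depends only on $\lambda$.

\emph{The continuous trajectory.} For $s\ge s_0$,
$$\nabla E_1(\gamma(s),0)=-\big(e^{-2s}\gamma'(s),\ e^{-s}e^{\ii\Theta(s)}\big).$$
Let $s=s(t)=\frac12\log(e^{2s_0}+2t)$, so that $\dot s=e^{-2s}$. Set
$$X(t)=(\gamma(s),0),\qquad Y(t)=\Big(\gamma(s)+\lambda(1+\ii),\ \frac\lambda{2\ii}\big(e^{\ii\Theta(s)}-e^{\ii\Theta(s_0)}\big)\Big).$$
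Differentiation gives $\dot Y=-\nabla E_1(X)$. Both real coordinates of $\gamma(s)$ are positive, and the second component of $Y$ has modulus at most $\lambda$. So soft thresholding at level $\lambda$ maps $Y(t)$ to $X(t)$. Also $Y(0)=X(0)+\lambda\sign(X(0))$.

\emph{The discrete trajectory.} Put $x^k=X(k\delta)$, $y^k=Y(k\delta)$, $s_k=s(k\delta)$ and $r_k=\delta e^{-2s_k}$. Then $s_{k+1}-s_k=\frac12\log(1+2r_k)$ lies in $[r_k/2,r_k]$. The defect
$$c_k=\frac{y^k-y^{k+1}}\delta-\nabla E_1(x^k)=\frac1\delta\int_{k\delta}^{(k+1)\delta}\big(\nabla E_1(X(t))-\nabla E_1(x^k)\big)\,dt$$
therefore has norm at most $L_1r_k$. For large $s_0$ and $j>k$ we have $\|x^j-x^k\|\ge r_k/4$. So the balls of radius $r_k/10$ around the points $x^k$ are disjoint. Define
$$E(x)=E_1(x)+\sum_{k\ge0}\langle c_k,x-x^k\rangle\,\chi\big(40\|x-x^k\|/r_k\big).$$
The $k$th correction is supported in the $k$th ball, and its derivatives of order $j\le2$ are $O(r_k^{2-j})$. The balls accumulate only on $\Omega$. By the argument used for $E_1$, the gradient of $E$ is Lipschitz with a constant $L\ge1$ that depends only on $\lambda$.

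On the $k$th ball, $E=\frac12e^{-2s_k}+O(e^{-3s_k})$ and $\|\nabla E\|=e^{-s_k}+O(e^{-2s_k})$. For large $s_0$, the inequalities $E\ge0$ and $\|\nabla E\|^2\ge E/2$ thus hold on the balls as well as outside them.

By construction $y^{k+1}=y^k-\delta\nabla E(x^k)$, so $\{x^k\}$ is the LBreI sequence for $E$. Its values are $E(x^k)=1/(4k\delta+2e^{2s_0})$. Since $s_k\to\infty$ and $s_{k+1}-s_k\to0$, its set of limit points is $\Omega$.
\end{proof}

For $\delta<1/L$, this example meets every hypothesis of Theorem \ref{known} except the KL property of $F$, although both $E$ and $R$ are KL functions.

\section{Application to inverse problems}\label{se5}
We apply the results first to a model whose gradient is not globally Lipschitz, and then to the standard regularizers.

\subsection{A non-Lipschitz example: Quadratic inverse problems}
For symmetric matrices $A_i$, data $b_i$ and $\omega>0$, the model studied in \cite{ZZY}, after \cite{BSTV}, is
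$$E(x)=\frac14\sum_i(x^TA_ix-b_i)^2+\frac\omega2\|x\|^2,\qquad h(x)=\frac14\|x\|^4+\frac12\|x\|^2,\qquad R=\|\cdot\|_1 .$$
With $L=\omega+\sum_i(3\|A_i\|^2+\|A_i\||b_i|)$ we have $\|\nabla^2E(x)\|\le L(1+\|x\|^2)$, so (\textbf{LC}) holds. The level set lies in the ball of radius $\rho=\sqrt{2E(x^0)/\omega}$. Assumption \ref{ass1} therefore holds with $M=L(1+\rho^2)$, $H=1+3\rho^2$, $B=M\rho$ and $G=\sqrt n$.

\begin{corollary}
For this model, with $\delta_k\equiv1/(2L)$ and $\lambda_k\equiv\lambda$,
$$\min_{k<K}\|\nabla E(x^k)\|\le\Big(\frac{4nLM^2\lambda^2E(x^0)}K\Big)^{1/4}+\sqrt{\frac{4L}K}\Big(H\sqrt{E(x^0)}+\sqrt{\lambda GB}\Big).$$
Moreover, $\sum_k\|\nabla E(x^k)\|^2<\infty$.
\end{corollary}

\begin{proof}
The first claim is \eqref{rms} with $\theta\ge\frac12$. The surrogate $F$ is semialgebraic and hence KL, so the iterates have finite length by Theorem \ref{known}. The second claim now follows from \eqref{length}.
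\end{proof}

So each fixed instance eventually regains the rate $K^{-1/2}$. The constant in that rate involves the length of the trajectory, whereas the first bound can be computed from the data in advance.

\subsection{Matching bounds: Sparse and low-rank regularization}
Let $R=\|\cdot\|_1$ on $\RR^n$ with $n\ge4$, so that $G=\sqrt n$. Let $x^0$ have between $2$ and $n/2$ nonzero entries, and let $p^0=\sign(x^0)$. Choose two disjoint sets of $j=\lfloor n/4\rfloor$ zero entries, and let $e_1,e_2$ be their normalized indicator vectors. Let $e_3,e_4$ be the coordinate vectors of two nonzero entries, with the signs of those entries. Then Assumption \ref{ass2} holds with two directions, $\varrho=\sqrt j/3$ and $\varrho'=2\varrho$.

The same choice on the diagonal works for the nuclear norm on $n\times n$ matrices. Here $x^0$ has rank between $2$ and $n/2$ and reduced singular value decomposition $U\Sigma V^T$, and $p^0=UV^T$. In both cases $\varrho\ge cG$, so Theorems \ref{thm-exact}--\ref{thm-stochlow} give the following.

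\begin{corollary}
For these regularizers and starting points, and for small $\epsilon$, the worst-case number of iterations over $\cF(L,L,\Delta)$ and errors of variance at most $\sigma^2$, under the best schedule $\delta_k\le1/L$, is
$$\Theta\Big(\frac{nL^3\lambda^2\Delta}{\epsilon^4}+\frac{n^2L^5\lambda^4\sigma^2\Delta}{\epsilon^8}\Big),$$
with absolute implied constants.
\end{corollary}

The total variation on a connected graph with at least three vertices is also covered, with the usual start $x^0=p^0=0$. It is invariant along the constant vector $e_3$, and $\partial R(0)$ contains a neighborhood of the origin in $e_3^\perp$. So Assumption \ref{ass2} holds, and the complexity with exact gradients is again of order $\epsilon^{-4}$.

\section{Concluding remarks}\label{se6}
We have determined the worst-case cost of linearized Bregman regularization on nonconvex problems. With or without noise, reaching accuracy $\epsilon$ costs as much as reaching accuracy $\epsilon^2/(L\lambda G)$ by gradient descent. The cause is a rotation of the subgradient that barely moves the iterate.

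Some questions remain. Our lower bounds concern \eqref{euc} with stepsizes at most $1/L$. We do not know the best complexity among all methods that keep $y^k-y^0$ in the span of past gradients, which is the property behind the selection result of \cite{COS}. For convex $E$, Theorem \ref{thm-exact}(a) gives $O(\epsilon^{-3})$ in terms of the initial gap, and we do not claim that this order is exact. Finally, the stochastic results assume a globally Lipschitz gradient, and an extension to kernels such as the quartic one would be useful.

\section*{Appendix}
\begin{extension}[\cite{ALM}]
Let $S\subset\RR^n$ be nonempty, $f:S\to\RR$, $v:S\to\RR^n$ and $\Lambda>0$. Suppose that
$$f(x')\ge f(x)+\langle v(x),x'-x\rangle+\frac1{2\Lambda}\|v(x')-v(x)\|^2\qquad\text{for all }x,x'\in S .$$
Let $\psi$ be the largest convex function below all the paraboloids $f(x)+\langle v(x),\cdot-x\rangle+\frac\Lambda2\|\cdot-x\|^2$, $x\in S$. Then $\psi$ has a $\Lambda$-Lipschitz gradient, and $\psi=f$ and $\nabla\psi=v$ on $S$.
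\end{extension}

\begin{proof}[Proof of Lemma \ref{lem-ext}]
By \eqref{jet1}, the theorem applies to $f(x)=\phi(x)+\frac\ell2\|x\|^2$, $v(x)=g(x)+\ell x$ and $\Lambda=L+\ell$. The function $E=\psi-\frac\ell2\|\cdot\|^2$ has the required values, gradients and curvature bounds. At a point $x'$, the paraboloid attached to $x\in S$ equals
$$\tfrac\ell2\|x'\|^2+\phi(x)+\langle g(x),x'-x\rangle+\tfrac L2\|x'-x\|^2 .$$
By \eqref{jet2}, this is at least $\frac\ell2\|x'\|^2+\phi(x^0)-\Delta$. The latter function of $x'$ is convex, so it lies below $\psi$. Hence $E\ge E(x^0)-\Delta$.
\end{proof}

\end{document}
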